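\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\point}{\textsc{Point}}
\newcommand{\interval}{\textsc{Int}}

\title{Proportional Committees from Few Queries\\
under Interval Preferences: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Proportional Committees from Few Queries}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
When an election has many candidates, one would like to choose a proportional
committee without collecting complete ballots. Springham, Elkind, de Keijzer and
Polukarov showed that this is possible in their Random Interval Voter model,
where each voter approves a random subinterval of one of $\sigma$ segments of
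$\mathbb R$: given $m$ candidates and $n=\Omega(k^2\log m)$ voters, a size-$k$
committee satisfying \emph{Proportional Justified Representation + (PJR+)} can be
found with $\Oh(\log(\sigma k))$ point and interval queries per voter, in
expectation and with high probability. We give a short, self-contained proof of
this result by means of a different algorithm, whose analysis involves no
probability. With the same queries and the same condition on $n$, the algorithm
asks every voter $\Oh(\log k)$ queries on \emph{every} profile of intervals, and
its output satisfies the stronger axiom EJR+.
\end{abstract}

\section{Introduction}
In \emph{Multiwinner Voting (MWV)}, $n$ voters choose $k$ out of $m$ candidates,
who may be people, public projects or statements in a debate \cite{LS23}. A
standard requirement is proportionality: like-minded voters who form an $\ell/k$
share of the electorate have a claim to $\ell$ seats. For approval ballots, this
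is made precise by the justified representation axioms \cite{Aziz17}, which
include PJR+ and its strengthening EJR+ \cite{BP23}. These axioms refer to
complete ballots, and for large $m$ it is costly to collect them.

Springham, Elkind, de Keijzer and Polukarov \cite{SEKP25} showed that much less
information is needed when candidates lie on a line and voters approve random
intervals. Their main theorem \cite[Theorem~2]{SEKP25} concerns the uniform
\emph{Random Interval Voter model (RIV)} with $\sigma$ segments. It provides an
algorithm that always returns a PJR+ committee and, if $n=\Omega(k^2\log m)$,
makes $\Oh(\log(\sigma k))$ queries per voter in expectation and with high
probability. The algorithm guesses a committee from the distribution, tries to
verify the guess by querying voters, and collects complete ballots if it cannot.
Most of the proof is spent on showing that the last step is rarely needed.

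\paragraph{Our contributions.}
We prove this guarantee, in the same query model and under the same condition on
$n$, with an algorithm that needs no guess, verification or fallback. The proof
has two steps.
\begin{enumerate}
\item For each candidate $c$, we estimate how many intervals start at or before
$c$. We interview the voters one by one, using a truncated binary search with
respect to weights on the candidates, and raise the weights of the candidates that
the search leaves undecided. The total weight grows slowly, so no candidate is
left undecided often.
\item We scan the candidates from left to right, and fill the $i$-th seat as soon
as the estimate exceeds $in/(k+1)$.
\end{enumerate}
The second step adapts a selection rule from a later paper by the same authors
\cite{SEKP26}. The simplification comes from the first step, where one inequality
on the total weight replaces the entire probabilistic analysis. As a result, we
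obtain EJR+ for every profile of intervals and, when $n=\Omega(k^2\log m)$, a
worst-case bound of $\Oh(\log k)$ queries for each voter
(Theorem~\ref{thm:main}). We stress that we replace the algorithm of
\cite{SEKP25}; we do not give a new analysis of it.

\paragraph{Outline.}
Section~\ref{sec:related} compares our argument with earlier ones.
Sections~\ref{sec:prelims} and~\ref{sec:riv} contain the definitions. The two
steps of the proof are in Sections~\ref{sec:elicit} and~\ref{sec:pjr}, and they
invoke no outside results. Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}
\label{sec:related}
Lackner and Skowron \cite{LS23} survey approval-based multiwinner voting. For
unrestricted ballots, Halpern et al.~\cite{Halpern23} and Brill and Peters
\cite{BP23} obtain proportional committees with high probability by querying
sampled voters, and Kehne \cite{Kehne26} bounds the number of complete ballots
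that must be sampled. The gap between the Hare quota $n/k$ and the Droop quota
$n/(k+1)$ is an established way to absorb estimation errors
\cite{BP23,Kehne26,SEKP26}, and we use it for the same purpose. Casey and Elkind
\cite{CE25} study the Droop versions of the axioms.

The original proof \cite{SEKP25} bounds the distances between an unelected
candidate and the guessed winners, with separate cases near the ends of a segment.
It converts these distances into probabilities, accounts for the uncertainty left
by the queries, and applies Hoeffding's inequality. It also needs an expected-cost
analysis of the elicitation routine, a soundness proof for the verifier, and the
Method of Equal Shares \cite{PS20} as a fallback.

The work closest to ours is the sequel \cite{SEKP26}, which treats voters drawn
independently from any distribution over axis-aligned boxes in $d$ dimensions. For
large electorates it already achieves EJR+ with $\Oh(d\log(dk))$ expected queries
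per voter, so neither the stronger axiom nor the absence of $\sigma$ is new here.
We take two ideas from it: locating an endpoint by binary search with one-sided
queries, and electing candidates at quantiles of the left endpoints
\cite[Section~4.3]{SEKP26}. Our Lemma~\ref{lem:scan} is a version of its
Theorem~22, with counts of actual voters in place of a distribution. The sequel
keeps the guess--verify--fallback design, and its analysis uses a quantile grid
built from known or estimated distributions, a bound on the verifier's false
positives, and concentration inequalities. We need none of these. Its query bound
\cite[Theorem~17]{SEKP26} assumes $n=\Omega(k^4\log(\Lambda\log m))$, where
$\Lambda\le m$ bounds the number of occupied grid cells. This condition is
incomparable with $n=\Omega(k^2\log m)$: it is milder in $m$ and more demanding
in $k$.

Our weight argument is an instance of the multiplicative weights method
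\cite{AHK12}. It follows the reweighting proof of Chazelle and Welzl \cite{CW89}
for spanning paths with low crossing number. Multiplicative updates are also
familiar from noisy binary search \cite{KK07}. We are not aware of an earlier use
of this argument for eliciting proportional committees.

\section{Preliminaries}
\label{sec:prelims}
We write $[t]=\{1,\dots,t\}$. Logarithms are to base $2$, and $\Oh(\log k)$ is
read as $\Oh(1)$ when $k=1$.

\begin{definition}[MWV election]
An election $E=(V,C,k,A)$ consists of a set $V$ of $n\ge1$ voters, a set $C$ of
$m$ candidates, a committee size $k\in[m]$, and a ballot $A(v)\subseteq C$ for
each $v\in V$. A \emph{committee} is a set of $k$ candidates.
\end{definition}

\begin{definition}[PJR+ and EJR+ \cite{BP23}]
A committee $W$ satisfies \emph{PJR+} if, whenever $\ell\in[k]$ and $G$ is a set
of at least $\ell n/k$ voters who approve a common candidate outside $W$, we have
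$|W\cap\bigcup_{v\in G}A(v)|\ge\ell$. It satisfies \emph{EJR+} if, for all such
$\ell$ and $G$, some $v\in G$ has $|W\cap A(v)|\ge\ell$.
\end{definition}
It is immediate that EJR+ implies PJR+.

\begin{definition}[Interval election]
In an \emph{interval election}, the candidates are known points of $\mathbb R$,
and each voter $v$ has a hidden interval $[a_v,b_v]$ such that
$A(v)=C\cap[a_v,b_v]$. All candidates and intervals lie in a known union of
segments, whose rightmost endpoint we denote by $z$.
\end{definition}

\section{Random Interval Voter Model (RIV)}
\label{sec:riv}
We recall the model and the queries of \cite{SEKP25}.

\begin{definition}[Uniform RIV]
A \emph{uniform RIV} is given by probabilities $(p_t)_{t\in[\sigma]}$ that sum to
$1$. The candidates lie in the segments $I_t=[t,t+1]$, $t\in[\sigma]$. Each voter
independently picks a segment, choosing $I_t$ with probability $p_t$, and takes
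$a_v\le b_v$ to be two independent uniform points of that segment, in sorted order.
\end{definition}
All we use about this model is that each of its samples is an interval election,
with $z=\sigma+1$.

\subsection{Queries}
For a candidate $x$, the query $\point(x,v)$ reveals whether $x\in A(v)$. If each
of $x,y$ is a candidate or a segment endpoint, the query $\interval(x,y,v)$
reveals whether $[a_v,b_v]\subseteq[x,y]$. Queries may depend on earlier answers.
Since $b_v\le z$, the answer to $\interval(x,z,v)$ is negative exactly when
$a_v<x$. Hence, for every $x\in C$,
\[
a_v\le x\quad\Longleftrightarrow\quad
\point(x,v)\ \lor\ \neg\,\interval(x,z,v).
\]
We call this test a \emph{comparison} of $v$ with $x$. It costs two queries, and
it is the only way in which we access the voters.

\section{Eliciting Approximate Counts}
\label{sec:elicit}
Our first goal is to estimate, for all candidates $c$ at once, the number
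\[
L(c)=|\{v\in V: a_v\le c\}|.
\]
A complete binary search for each $a_v$ would give exact values, at a cost of
about $\log m$ comparisons per voter. Algorithm~\ref{alg:estimate} cuts each
search short, and uses weights to steer later searches towards the candidates that
earlier ones left undecided.

Given positive weights $w(c)$, write $w(U)=\sum_{c\in U}w(c)$. The \emph{weighted
median} of a nonempty set $U\subseteq C$ is the leftmost $x\in U$ with
$w(\{c\in U:c\le x\})\ge w(U)/2$. Thus each of the sets $\{c\in U:c<x\}$ and
$\{c\in U:c>x\}$ has weight at most $w(U)/2$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{an interval election and a tolerance $\Delta\in(0,n]$}
$\beta\gets 2+\lceil(\log m)/\Delta\rceil$;\quad
$r\gets\beta+\lceil\log(n/\Delta)\rceil$\;
$w(c)\gets1$ and $\Lh(c)\gets0$ for all $c\in C$\;
\For{$v\in V$}{
  $U\gets C$\;
  \For{$r$ rounds, stopping early if $U=\varnothing$,}{
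    compare $v$ with the weighted median $x$ of $U$\;
    \eIf{$a_v\le x$}{
      $\Lh(c)\gets\Lh(c)+1$ for all $c\in U$ with $c\ge x$\;
      $U\gets\{c\in U:c<x\}$\;
    }{
      $U\gets\{c\in U:c>x\}$\;
    }
  }
  $w(c)\gets2^\beta w(c)$ for all $c\in U$\;
}
\KwRet{$\Lh$}\;
\caption{Estimating the counts $L(c)$}
\label{alg:estimate}
\end{algorithm}

\begin{example}
Let $C=\{1,\dots,7\}$ and, for illustration only, set $r=\beta=2$. Suppose that
the first voter has $a_v=4.5$. She is compared with $4$ and then with $6$, which
leaves $U=\{5\}$. She is counted in $\Lh(6)$ and $\Lh(7)$, but is missing from
$\Lh(5)$. The weight of candidate $5$ now rises to $4$, making it the weighted
median of $C$. The second voter is therefore compared with $5$ straight away.
\end{example}

\begin{lemma}
\label{lem:estimate}
For every interval election and every $\Delta\in(0,n]$,
Algorithm~\ref{alg:estimate} makes at most $r$ comparisons per voter, and its
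output satisfies
\begin{equation}
\label{eq:approx}
\Lh(c)\le L(c)<\Lh(c)+\Delta\qquad\text{for all }c\in C.
\end{equation}
\end{lemma}
\begin{proof}
There is one comparison per round. If a candidate $c$ leaves $U$ during the turn
of voter $v$, then either $a_v\le x\le c$ and $\Lh(c)$ is incremented, or
$c\le x<a_v$ and it is not. If $c$ stays in $U$, then $\Lh(c)$ does not change.
Hence $0\le L(c)-\Lh(c)\le u(c)$, where $u(c)$ is the number of turns that end
with $c\in U$.

Each round at least halves $w(U)$, so each search ends with
$w(U)\le2^{-r}w(C)$. The update that follows multiplies $w(C)$ by at most
$1+2^{\beta-r}\le1+\Delta/n$. Initially $w(C)=m$, so after all $n$ turns
\[
2^{\beta u(c)}=w(c)\le w(C)\le m\,(1+\Delta/n)^n\le m\,e^{\Delta}
<m\,4^{\Delta}\le2^{\beta\Delta}.
\]
Therefore $u(c)<\Delta$.\qed
\end{proof}

\section{Finding PJR+ Committees}
\label{sec:pjr}
We can now state the main result. Its last sentence is the guarantee of
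\cite[Theorem~2]{SEKP25}.

\begin{theorem}
\label{thm:main}
For every interval election, Algorithm~\ref{alg:committee} runs in polynomial
time, returns an EJR+ committee, and asks each voter at most
\[
2\log\bigl(k(k+1)\bigr)+\frac{2k(k+1)\log m}{n}+8
\]
queries, which is $\Oh(\log k)$ if $n=\Omega(k^2\log m)$. In particular, on a
uniform RIV it always returns a PJR+ committee and, if $n=\Omega(k^2\log m)$, it
makes $\Oh(\log(\sigma k))$ queries per voter in expectation and with high
probability.
\end{theorem}

Throughout this section, let
\[
q=\frac{n}{k+1}\quad\text{and}\quad\Delta=\frac{n}{k(k+1)},
\qquad\text{so that}\quad q+\Delta=\frac nk.
\]
Moving from left to right, the algorithm releases one seat for every $q$ intervals
known to have started, and gives it to the next available candidate.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{an interval election}
compute $\Lh$ by Algorithm~\ref{alg:estimate} with tolerance $\Delta$\;
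$W\gets\varnothing$\;
\For{$c\in C$ from left to right}{
  \lIf{$\Lh(c)>(|W|+1)\,q$}{$W\gets W\cup\{c\}$}
}
add arbitrary candidates to $W$ until $|W|=k$\;
\KwRet{$W$}\;
\caption{Selecting the committee}
\label{alg:committee}
\end{algorithm}

\begin{example}
Let $n=12$ and $k=2$, so that $q=4$, and suppose that five candidates have
estimates $2,9,9,10,12$ from left to right. The first is skipped. The second is
elected because $9>4$, and the third because $9>8$. The other two are skipped, as
their estimates do not exceed $12$.
\end{example}

\begin{lemma}
\label{lem:scan}
If $\Lh$ satisfies \eqref{eq:approx}, then Algorithm~\ref{alg:committee} returns
an EJR+ committee.
\end{lemma}
\begin{proof}
Let $c_1<c_2<\cdots$ be the candidates elected during the scan. Then
$iq<\Lh(c_i)\le L(c_i)\le n=(k+1)q$ for each $i$. In particular, there are at most
$k$ of them, and the output $W$ has size $k$.

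Let $\ell\in[k]$ and $c\in C\setminus W$, and let $G$ be a set of voters each of
whom approves $c$ and fewer than $\ell$ members of $W$. We must show that
$|G|<\ell n/k$. Suppose that $j$ candidates had been elected when the scan reached
$c$. As $c$ was skipped,
\[
L(c)<\Lh(c)+\Delta\le(j+1)q+\Delta.
\]
If $j<\ell$, then $|G|\le L(c)<\ell q+\Delta$. Otherwise, let $i=j+1-\ell\ge1$.
Every $v\in G$ has $c_i<a_v\le c$, since if $a_v\le c_i$, her interval would
contain $[c_i,c]$ and thus the $\ell$ winners $c_i,\dots,c_j$. So
\[
|G|\le L(c)-L(c_i)<(j+1)q+\Delta-iq=\ell q+\Delta.
\]
In both cases, $|G|<\ell q+\Delta\le\ell(q+\Delta)=\ell n/k$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:estimate} and~\ref{lem:scan}, the output satisfies EJR+, and
hence PJR+. Each voter answers at most
\[
2r=4+2\left\lceil\frac{k(k+1)\log m}{n}\right\rceil
+2\left\lceil\log\bigl(k(k+1)\bigr)\right\rceil
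\]
queries, which gives the stated bound. If $n\ge\gamma k^2\log m$ for some constant
$\gamma>0$, then $k(k+1)(\log m)/n\le2/\gamma$, so the bound is $\Oh(\log k)$. The
weights are integers of value at most $me^{\Delta}$, so they have $\Oh(n+\log m)$
bits, and the running time is polynomial. Finally, every sample of a uniform RIV
is an interval election, and a bound that holds for every sample also holds in
expectation and with probability~$1$.\qed
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}
We have shown that the query bound of \cite{SEKP25} does not rely on the voters
being random. For interval preferences and $n=\Omega(k^2\log m)$, a reweighted
binary search followed by a single scan finds an EJR+ committee with $\Oh(\log k)$
queries to each voter.

A worst-case guarantee of this kind needs some condition on $n$. Suppose that $k$
divides $n$ and that, for a hidden set $T$ of $k$ candidates, each $c\in T$ is the
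only approved candidate of $n/k$ voters. Then $T$ is the unique PJR+ committee.
Answers are single bits, so for some $T$ a deterministic algorithm makes at least
$\log\binom mk\ge k\log(m/k)$ queries, and some voter receives at least
$(k/n)\log(m/k)$ of them. The corresponding term in Theorem~\ref{thm:main} has
order $(k^2/n)\log m$. We leave open which dependence on $k$ is correct.

Our algorithm approaches each voter only once, but the questions it asks her
depend on the answers of earlier voters. In contrast, the verification stages of
\cite{SEKP25,SEKP26} can question all voters in parallel. It would be useful to
know how few rounds of parallel interviews suffice for the same worst-case bound.

\end{document}
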